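\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\IDB}{\mathit{IDB}}
\newcommand{\EDB}{\mathit{EDB}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\HBE}{\mathit{HBE}}
\newcommand{\HIN}{\mathit{HIN}}
\newcommand{\IN}{\mathit{IN}}
\newcommand{\head}{\mathit{head}}
\newcommand{\val}{\mathit{val}}

\title{Stabilization of Cooperative Information Agents\\
beyond Acyclicity and Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information agent applies a logic program to what it senses and to
what other agents have told it. A system of such agents is weakly
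stabilizing if, once the environment stops changing, their beliefs
converge atom by atom to a stable model of their combined program.
Dung, Hanh and Thang proved this for systems that are IO-acyclic and
bounded.

We weaken both hypotheses, using a signed graph that records which
inputs of an agent affect which of its conclusions. It suffices that
\begin{itemize}
\item the simple paths from each atom have bounded length;
\item each cycle has length two and passes through a positive even
number of negations;
\item each atom on a cycle is defined by one agent, and shares cycles
with atoms of at most two other agents.
\end{itemize}
If one bound on path length serves for all atoms, convergence takes
finite time. Such systems may have many stable models. When no atom
is defined by two agents, the conditions are exact: if they fail, some
system with the same graph, up to auxiliary atoms, lacks the
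corresponding property. With message delays and finitely many
transmission errors, the same statements hold once all cycles are
forbidden.
\end{abstract}

\section{Introduction}

An agent that sees only part of a changing environment has to learn
the rest from others, and what it has learned may be out of date.
Routers are a familiar case. Each one recomputes its tables from the
latest announcements of its neighbours and pushes the result back to
them without being asked. One would like to know when such an exchange
ends in a correct common view.

Dung, Hanh and Thang \cite{DHT} made this question precise for agents
given by logic programs. They call a system \emph{weakly stabilizing}
if every run converges, atom by atom, to a stable model of the union
of the programs in the final environment, and \emph{stabilizing} if
this happens in finite time. Their main theorem is that IO-acyclic and
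bounded systems are weakly stabilizing. They also prove that
IO-acyclic and IO-finite systems are stabilizing. They remark that
their conditions are strong, and expect the results to extend to
communication with delays and errors.

This paper asks how far conditions on dependencies can be relaxed. We
describe a system by its \emph{interface graph}, which has one signed
edge for each way in which an input of an agent can affect one of its
conclusions. Boundedness can then be replaced by a bound, for each
atom, on the length of the simple paths that start there. Acyclicity
can be relaxed as well. Cycles of length two through a positive even
number of negations are harmless, provided that each atom on them is
defined by one agent and shares cycles with atoms of at most two other
agents (Theorem~\ref{th:suff}). This contains both positive theorems
of \cite{DHT}.

For systems in which no atom is defined by two agents, we prove that
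no further relaxation is possible on the basis of this graph
(Theorem~\ref{th:exact}). We also find the exact condition, for the
same systems, when messages are delayed and finitely many are
corrupted (Theorem~\ref{th:delay}). Finally, the sufficient conditions
need only hold after the program has been simplified by finitely many
steps of Fitting's operator (Theorem~\ref{th:res}).

Stabilization has been studied since Dijkstra \cite{Dij}. The standard
tools for proving it for asynchronous iterations are acyclicity
\cite{Rob,Gad} and contraction \cite{Ber,UD,Gur}. Applied to all
initial states, either one forces a unique fixed point. Our systems
may have many stable models, and the order of the messages decides
which one is reached. The main new step is a convergence theorem for
monotone networks on trees whose nodes act on stored copies of each
other's values.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:form} gives an
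example, recalls the model and states the results.
Section~\ref{sec:rel} discusses related work. The theorems are proved
in the appendices.

\section{Preliminaries: Supported and Stable Models}\label{sec:pre}

A \emph{program} is a possibly infinite set of ground clauses
$a\leftarrow L_1,\dots,L_m$, where $a$ is an atom and the $L_k$ are
literals. We write $\head(P)$ for the set of heads of $P$. The
\emph{definition} of $a$ is the set of clauses with head $a$, and $P$
is \emph{bounded} if all definitions are finite. For a set of atoms
$M$, put $M(a)=1$ if $a\in M$ and $M(a)=0$ otherwise. Addition modulo
$2$ is written $\oplus$.

The reduct $P^M$ consists of the clauses of $P$ whose negative
literals are true in $M$, with those literals erased. The set $M$ is a
\emph{stable model} if it is the least model of $P^M$ \cite{GL}. It is
a \emph{supported model} if its elements are exactly the heads of the
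clauses whose bodies are true in $M$. Stable models are supported.

The \emph{dependency graph} of $P$ has a positive edge $a\to b$ if the
literal $b$ occurs in the body of a clause for $a$, and a negative
edge if $\neg b$ does. In this paper a \emph{walk} may repeat nodes,
while a \emph{path} or a \emph{cycle} may not. Length counts edges. A
program is \emph{acyclic} if its dependency graph has no infinite
walk.

\begin{lemma}[Fages \cite{Fag}]\label{lem:fages}
If the dependency graph of $P$ has no infinite walk of positive edges,
then every supported model of $P$ is stable.
\end{lemma}

By well-founded induction, an acyclic program has exactly one
supported model. This is therefore its unique stable model.

\section{Examples and Problem Formalization}\label{sec:form}

\begin{example}\label{ex:radio}
Radio transmitters $A_1,\dots,A_n$, with $n\ge2$, stand along a road,
and neighbours must not transmit together. Agent $A_i$ senses whether
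it has a request, is told whether its neighbours are on, and uses the
clause
\[
\mathit{on}_i\leftarrow \mathit{req}_i,\ \neg\mathit{on}_{i-1},\
\neg\mathit{on}_{i+1},
\]
omitting literals about missing neighbours. The stable models of the
combined program correspond to the maximal sets of pairwise
non-adjacent requesters. There can be exponentially many of them. We
shall see that the agents always agree on one.
\end{example}

\subsection{Problem Formalization}

The model in this subsection and the next two is that of \cite{DHT}.

\begin{definition}
An \emph{agent} is a tuple $A_i=(\IDB_i,\HBE_i,\HIN_i,\delta_i)$. Here
$\IDB_i$ is an acyclic program, $\HBE_i$ is the set of
\emph{environment atoms} that the agent senses, and $\HIN_i$ is its
set of \emph{input atoms}. The sets $\head(\IDB_i)$, $\HBE_i$ and
$\HIN_i$ are disjoint, and their union is denoted by $\HB_i$. A
\emph{state} is a pair $(\EDB_i,\IN_i)$ with $\EDB_i\subseteq\HBE_i$
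and $\IN_i\subseteq\HIN_i$, and $\delta_i$ is the initial state. The
\emph{model} of the agent in a state is the stable model of
$\IDB_i\cup\EDB_i\cup\IN_i$.
\end{definition}

We say that $A_i$ \emph{owns} the atoms of $\head(\IDB_i)\cup\HBE_i$.
For $b\in\HIN_i$, the bit $\IN_i(b)$ is its \emph{copy} of $b$. Atoms
in some $\head(\IDB_i)$ are called \emph{derived}.

\begin{definition}
A \emph{multiagent system} is a tuple of agents $\A=(A_1,\dots,A_n)$
in which every input atom has an owner, no environment atom is
derived, and all owners of a derived atom have the same definition of
it. The system is \emph{unreplicated} if every derived atom has just
one owner.
\end{definition}

As is implicit in \cite{DHT}, all atoms occurring in $\IDB_i$ lie in
$\HB_i$, and sensing is correct: $\EDB_i=E\cap\HBE_i$, where $E$ is
the set of environment atoms currently true. By an atom of $\A$ we
mean an element of $\bigcup_i\HB_i$. Even in an unreplicated system,
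several agents may sense the same atom.

\subsection{Agent Communication and Sensing}

Let $D(i,j)$ be the set of input atoms of $A_i$ that $A_j$ owns. If it
is nonempty, we call $j\leadsto i$ a \emph{channel}. Using the channel
replaces $\IN_i$ by
\[
(\IN_i\setminus D(i,j))\cup S,\qquad S=D(i,j)\cap M_j,
\]
where $M_j$ is the current model of $A_j$. An \emph{environment
change} replaces $E$ by another set and updates every $\EDB_i$
accordingly.

\subsection{Semantics of Multiagent Systems}

A \emph{run} starts in the initial state and performs an infinite
sequence of transitions. Each is an environment change or the use of
one channel. There are finitely many environment changes, and every
channel is used infinitely often. For convenience we also allow idle
transitions. The model of $A_i$ at point $k$ is written $M_{i,k}$.

The final value of $E$ is the \emph{stabilized environment}. We cut
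the part of the run after the last environment change into consecutive
\emph{rounds}, each a shortest nonempty segment that uses every
channel. ``The end of round $0$'' is the start of this part.

\subsection{Stabilization}

The \emph{superagent} has the program $\IDB_\A=\bigcup_i\IDB_i$. We
write $P_E=\IDB_\A\cup E$. The next definition restates those of
\cite{DHT}.

\begin{definition}
An atom $a$ is \emph{settled} at point $k$ of a run if $M_{i,p}(a)$
has one and the same value for all $p\ge k$ and all $i$ with
$a\in\HB_i$. The run is \emph{convergent} if each atom is settled at
some point, and its \emph{limit} is then the set of atoms that settle
to true. It is \emph{strongly convergent} if all atoms are settled at
a common point.

A system is \emph{weakly stabilizing} if every run is convergent and
its limit is a stable model of $P_E$, where $E$ is the stabilized
environment. It is \emph{stabilizing} if in addition every run is
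strongly convergent.
\end{definition}

The \emph{I/O graph} of \cite{DHT} is the part of the dependency graph
of $\IDB_\A$ reachable from input atoms. A system is \emph{IO-acyclic}
if this graph has no infinite walk, \emph{IO-finite} if this graph is
finite, and \emph{bounded} if $\IDB_\A$ is bounded. We use a different
graph, which keeps signs and counts only steps between agents.

\begin{definition}
The \emph{interface graph} $\Gamma_\A$ has the atoms of $\A$ as nodes.
Each path from an atom $a\in\head(\IDB_i)$ to an atom $b\in\HIN_i$ in
the dependency graph of $\IDB_i$ gives an edge $a\to b$. The edge is
labelled \emph{plain}, \emph{odd} or \emph{even} according as the
number of negative edges on the path is zero, odd, or positive and
even. Edges with the same ends and the same label are identified. We
put $\varepsilon(e)=1$ for odd edges and $\varepsilon(e)=0$ for the
others.

The \emph{depth} of an atom is the supremum of the lengths of the
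paths of $\Gamma_\A$ that start at it. The system is \emph{locally
shallow} if every atom has finite depth, and \emph{shallow} if the
depths have a common finite bound.
\end{definition}

The graph $\Gamma_\A$ has no loops. Two atoms are \emph{partners} if
each has an edge to the other.

\begin{definition}
A system $\A$ is \emph{tame} if the following hold in $\Gamma_\A$.
\begin{itemize}
\item[(T1)] Every cycle has length two.
\item[(T2)] Every cycle has an even number of odd edges, and has an
edge that is not plain.
\item[(T3)] Every atom on a cycle has just one owner, and its partners
are owned by at most two agents altogether.
\end{itemize}
\end{definition}

An atom of a tame system may have infinitely many partners. Only the
number of their owners is restricted.

\begin{proposition}\label{prop:old}
If $\A$ is IO-acyclic, then $\Gamma_\A$ has no cycle, so $\A$ is tame.
If $\A$ is also bounded, it is locally shallow. If $\A$ is IO-finite,
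it is shallow.
\end{proposition}

\begin{proof}
Each edge of $\Gamma_\A$ stands for a nonempty path of the dependency
graph of $\IDB_\A$ that ends at an input atom. An infinite walk in
$\Gamma_\A$ would thus give one in the I/O graph. So an IO-acyclic
system has no such walk, and in particular no cycle.

If the system is also bounded, K\"onig's lemma shows that each atom
reaches finitely many atoms in each $\IDB_i$. Hence $\Gamma_\A$ is
finitely branching, and a second use of the lemma shows that all
depths are finite. For the last claim, all nodes after the second on a
path of $\Gamma_\A$ lie in the I/O graph.
\end{proof}

The following theorem therefore contains both positive theorems of
\cite{DHT}.

\begin{theorem}\label{th:suff}
Tame and locally shallow systems are weakly stabilizing. Tame and
shallow systems are stabilizing. Moreover, there is a function $N$
such that, in every run of a tame system with $n$ agents, every atom
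of finite depth $d$ is settled at the end of round $N(n,d)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:suff}.
\end{proof}

\begin{example}[Continuation of Example~\ref{ex:radio}]
The interface graph joins $\mathit{on}_i$ and $\mathit{on}_{i+1}$ by
an odd edge in each direction. The system is not IO-acyclic, but it is
tame and all depths are less than $n$. So it is stabilizing, whatever
its initial state.
\end{example}

\begin{example}
Let $A_2$ sense $r(0),r(1),\dots$, and let $A_1$ have the clauses
$q\leftarrow\neg r(k)$ for all $k$. The system is not bounded, but all
depths are at most $1$, so it is stabilizing. These clauses for $q$
also appear in the counterexample of \cite{DHT} for unbounded systems.
There $r(k)$ is computed in $k$ exchanges between the agents, and $q$
has infinite depth.
\end{example}

Neither half of (T3) can be dropped.

\begin{example}\label{ex:maj}
For $k=1,2,3$ let $A_k$ have the clause $a_k\leftarrow\neg b$, and let
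$A_4$ have
\[
b\leftarrow\neg a_1,\neg a_2\qquad
b\leftarrow\neg a_1,\neg a_3\qquad
b\leftarrow\neg a_2,\neg a_3 .
\]
This system is shallow and satisfies (T1) and (T2). Let $x_k$ be the
value of $\neg a_k$ at $A_4$, and let $y_k$ be the copy of $b$ at
$A_k$. The channel $k\leadsto4$ sets $x_k$ to $y_k$. The channel
$4\leadsto k$ sets $y_k$ to the majority of $x_1,x_2,x_3$. Consider
the following transitions.
\[
\begin{array}{c|ccccc}
 &\text{start}&2\leadsto4&4\leadsto3&1\leadsto4&4\leadsto2\\ \hline
x_1x_2x_3&100&110&110&010&010\\
y_1y_2y_3&010&010&011&011&001
\end{array}
\]
The last state is the first with the indices $1,2,3$ rotated.
Repeating the pattern with rotated indices gives a run that uses all
six channels infinitely often and does not converge.
\end{example}

\begin{example}
Let $A_1$ have $p\leftarrow\neg q$, and let both $A_2$ and $A_3$ have
$q\leftarrow\neg p$. Give $A_2$ and $A_3$ different initial copies of
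$p$. If $2\leadsto1$, $1\leadsto2$, $3\leadsto1$, $1\leadsto3$ are
repeated in this order, the value of $p$ at $A_1$ alternates forever.
\end{example}

A particular system may violate our conditions and still stabilize,
for instance because some of its clauses never apply. A condition on
the graph cannot detect this. To state a converse, we therefore fix
the graph and let the clauses vary.

\begin{definition}
A \emph{variant} of $\A$ is a system with the same number of agents
and the same sets $\HBE_i$ and $\HIN_i$, in which every atom of $\A$
has the same owners and the same labelled outgoing edges in the
interface graph. It may have new derived atoms, each with at most one
outgoing edge. Its clauses and initial state are otherwise arbitrary.
\end{definition}

The new atoms are never communicated. We need them only to express
constants and double negation.

\begin{theorem}\label{th:exact}
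Let $\A$ be an unreplicated system.
\begin{enumerate}
\item All variants of $\A$ are weakly stabilizing if and only if $\A$
is tame and locally shallow.
\item All variants of $\A$ are stabilizing if and only if $\A$ is tame
and shallow.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

We turn to delays and errors. An \emph{unreliable run} is defined like
a run, with two changes. First, a use of $j\leadsto i$ at point $k$
delivers $S=D(i,j)\cap M_{j,\tau(k)}$, where $\tau(k)\le k$ and
$\tau(k)\to\infty$. Second, finitely many of the delivered sets may be
replaced by arbitrary subsets of $D(i,j)$. This allows messages to be
lost, repeated, reordered and delayed without a uniform bound.

\begin{theorem}\label{th:delay}
If $\Gamma_\A$ has no cycle and $\A$ is locally shallow (respectively,
shallow), then $\A$ and all its variants are weakly stabilizing
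(respectively, stabilizing) with respect to unreliable runs. For
unreplicated $\A$, the converse holds in both cases.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

By Proposition~\ref{prop:old}, both positive theorems of \cite{DHT}
thus remain true for unreliable runs.

Our last result takes the content of the clauses into account. Fix a
set $E$ of environment atoms. A set of literals \emph{refutes} a
clause if it contains the complement of a body literal. Fitting's
iteration \cite{Fit} for $P_E$ starts with $\Phi_0=\emptyset$. The set
$\Phi_{k+1}$ contains $a$ if some clause for $a$ has all its body
literals in $\Phi_k$, and contains $\neg a$ if $\Phi_k$ refutes all
clauses for $a$. In either case it \emph{decides} $a$.

The \emph{residual system} $\A[E,k]$ is obtained as follows. Delete
the clauses refuted by $\Phi_k$ and the clauses whose heads are
decided by $\Phi_{k+1}$. Then move every atom of $\HB_i$ decided by
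$\Phi_{k+1}$ into $\HBE_i$. An undecided derived atom keeps at least
one clause, so the result is a multiagent system. Let $\A[E,k,a]$ be
its restriction to the atoms reachable from $a$, including $a$, in the
dependency graph of its superagent.

\begin{theorem}\label{th:res}
If for every $E$ and every atom $a$ there is a $k$ such that
$\A[E,k,a]$ is tame and locally shallow, then $\A$ is weakly
stabilizing. If for every $E$ there is a $k$ such that $\A[E,k]$ is
tame and shallow, then $\A$ is stabilizing.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:res}.
\end{proof}

The first hypothesis holds in particular if, for every $E$, each atom
is decided at a finite stage. The graph of $\A[E,k,a]$ is then a
single node for large $k$.

\section{Related Works and Conclusions}\label{sec:rel}

The model, the superagent and the two notions of stabilization are due
to Dung, Hanh and Thang \cite{DHT}. Convergence by induction over the
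layers of an acyclic graph is their method, and goes back to Robert
\cite{Rob}. Gadouleau \cite{Gad} extends Robert's theorem to infinite
networks and complete lattices. The cycle-free case of
Theorem~\ref{th:suff} and the positive half of Theorem~\ref{th:delay}
follow the same plan. Rabern, Rabern and Macauley \cite{RRM} ask which
infinite dependency graphs guarantee existence or uniqueness of fixed
points. Theorem~\ref{th:exact} answers a question of this kind for
convergence.

The closest work on cycles that we know is by Gadouleau and Richard
\cite{GR}. For monotone Boolean networks on a finite tree, they give a
short update order that leads from any state to a fixed point. They
also use the decomposition into trees of a graph whose cycles have
length at most two. Their nodes read the current values of their
neighbours. Ours read stored copies, and every fair order must
converge. As Example~\ref{ex:maj} shows, a tree then no longer
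suffices. The change of variables by which we remove signs is the
usual switching of a balanced signed graph \cite{Har}.

The contraction theorems of Bertsekas \cite{Ber}, \"Uresin and Dubois
\cite{UD} and Gurney \cite{Gur} allow delays and give convergence to a
unique fixed point. Their hypotheses concern the functions computed,
so they apply to some systems that our conditions do not cover. Links
between three-valued evaluation and convergence are known for logic
programs \cite{Hit} and for asynchronous circuits \cite{BS}.
Theorem~\ref{th:res} combines that idea with Theorem~\ref{th:suff}, so
that the three-valued model need not be total. Weitk\"amper \cite{Wei}
relates the eventual states of processes to supported models and, for
positive programs, to stable models.

Jaggard et al.\ \cite{JLSW} and Dolev et al.\ \cite{DELSZ} show that
two stable states rule out guaranteed convergence of a stateless
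protocol when nodes may act simultaneously. In the model of \cite{DHT}
one channel is used at a time, which leaves room for
Theorem~\ref{th:suff}. Delays can imitate simultaneous action, and the
loss of the two-cycles in Theorem~\ref{th:delay} is an instance of
their phenomenon.

We have determined which interface graphs of unreplicated systems
guarantee stabilization, with and without delays. Two questions are
left open. For replicated systems our conditions are proved sufficient
only. Also, our bound $N(n,d)$ is a tower of exponentials, and we do
not know the true worst case.

\appendix

\section{Proof of Theorem \ref{th:suff}}\label{app:suff}

We first trace a change in a conclusion back to a change in an input.

\begin{lemma}\label{lem:trace}
Let $M$ and $M'$ be the models of $A_i$ in two states with the same
$\EDB_i$. Let $a\in\head(\IDB_i)$ satisfy $M(a)\ne M'(a)$. Then the
dependency graph of $\IDB_i$ has a path from $a$ to some $b\in\HIN_i$
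such that $M(b)\ne M'(b)$ and the number of negative edges on the path
has parity $M(a)\oplus M(b)$.
\end{lemma}

\begin{proof}
Say $a\in M\setminus M'$; the other case is symmetric. Both models are
supported, so some clause for $a$ has a body that is true in $M$ and
false in $M'$. This gives a positive edge from $a$ to an atom of
$M\setminus M'$, or a negative edge to an atom of $M'\setminus M$.
Repeat the argument as long as the atom reached is a head. By
acyclicity we arrive at an atom that is not a head. It is an input
atom, since the models agree on $\HBE_i$. The value in $M$ changes
exactly along the negative edges of the path.
\end{proof}

A \emph{tree network} consists of
\begin{itemize}
\item an undirected tree with at least two nodes, possibly infinite;
\item a colour $c(v)\in\{1,\dots,n\}$ for each node $v$, such that
adjacent nodes have different colours and the set $C(v)$ of colours of
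the neighbours of $v$ has at most two elements;
\item for each node $v$, a monotone Boolean function $f_v$ with one
argument for each neighbour.
\end{itemize}
A state gives each node $v$ a bit $x(v,i)$ for every $i\in C(v)$. Put
\[
\val(v)=f_v\bigl((x(z,c(v)))_{z\text{ adjacent to }v}\bigr).
\]
The \emph{step} $j\leadsto i$ sets $x(v,i)$ to $\val(v)$ for all $v$
with $c(v)=j$ and $i\in C(v)$. Idle steps are allowed. A step that
changes a bit of $v$ changes no bit of a neighbour, and so leaves
$\val(v)$ unchanged.

A finite sequence of steps is \emph{complete} if it contains
$j\leadsto i$ whenever $j$ and $i$ are the colours of two adjacent
nodes. An infinite execution is \emph{fair} if it contains each of
these steps infinitely often.

\begin{lemma}\label{lem:tree}
Every fair execution of a finite tree network is eventually constant.
\end{lemma}

\begin{proof}
For adjacent nodes $v$ and $p$, consider the bits
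\[
u=x(v,c(p)),\qquad w=x(p,c(v)).
\]
Call the ordered pair $(v,p)$ \emph{passive} if, from some time on,
every step that changes $u$ makes it equal to $w$. We show that all
pairs are passive, by induction on the number of nodes on $v$'s side
of the edge $vp$.

Choose a time $t_0$ from which $(z,v)$ is passive for every neighbour
$z\ne p$ of $v$. If there is no such neighbour, take $t_0=0$. Let $y$
be the bit of $v$ other than $u$; if $v$ has only one bit, let $y$
denote $u$. Subscripts will indicate time. We claim:
\begin{itemize}
\item[$(*)$] Let $t_0\le t_1\le t_2$, and let $u=y=s$ throughout
$[t_1,t_2]$. Suppose that $\val_{t_1}(v)=s$, and that $w_{t_1}=1-s$ or
$w_{t_2}=s$. Then $\val_{t_2}(v)=s$.
\end{itemize}
Indeed, for each neighbour $z\ne p$, the bit $x(v,c(z))$ is $u$ or
$y$. By passivity, $x(z,c(v))$ can change only to $s$ in this
interval. Together with the hypothesis on $w$, this shows that each
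argument of $f_v$ at time $t_2$ either has its value from time $t_1$
or equals $s$. Monotonicity gives $(*)$.

Suppose that $(v,p)$ is not passive. Then $u$ changes infinitely
often. Moreover, there is a step from some time $t$ to $t+1$, preceded
by another change of $u$ after $t_0$, that changes $u$ to a value $s$
while $w_t=w_{t+1}=1-s$. We have $\val_t(v)=\val_{t+1}(v)=s$. There
are two cases.

\begin{enumerate}
\item $y_{t+1}=s$. As long as $u=y=s$ has held since time $t+1$, claim
$(*)$ gives $\val(v)=s$, so the next step can write only $s$ into $u$
or $y$. Thus $u$ never changes again, a contradiction.

\item $y_{t+1}=1-s$. Then $y$ is a different bit from $u$ and was not
written in this step, so $u_t=y_t=1-s$. Let $[t',t]$ be the longest
interval ending at $t$ on which $u=y=1-s$. The earlier change of $u$
shows that $t'>t_0$. The step into time $t'$ changed $u$ or $y$ to
$1-s$, so $\val_{t'}(v)=1-s$. Since $w_t=1-s$, claim $(*)$ for the
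value $1-s$ gives $\val_t(v)=1-s$, a contradiction.
\end{enumerate}

So both $(v,p)$ and $(p,v)$ are passive. From some time on, any change
of $u$ or $w$ makes the two equal, after which neither can change.
Every bit belongs to some edge in this way, and there are finitely
many bits.
\end{proof}

An atom may depend on infinitely many trees, each of them infinite. We
therefore need a bound that does not involve the size of the tree.

\begin{lemma}\label{lem:unif}
For all $n$ and $d$ there is a number $R=R(n,d)$ with the following
property. If a tree network with $n$ colours has all nodes within
distance $d$ of a root, then its state cannot change after $R$
consecutive complete sequences of steps.
\end{lemma}

\begin{proof}
Fix the initial state. We define the \emph{type} of a node, starting
at distance $d$ from the root and moving inward. The type of $v$
consists of $c(v)$, $C(v)$, the initial bits of $v$, the set $S(v)$ of
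types of its children, and a function $g_v$. This function is obtained
from $f_v$ by identifying the arguments of children of equal type. It
is monotone, and has one argument for each element of $S(v)$ and one
for the parent, if any. By induction, the number of possible types at
each distance is finite and bounded in terms of $n$ and $d$.

Let the \emph{address} $\alpha(v)$ be the sequence of types on the
path from the root to $v$. The addresses form a tree with at most
$m=m(n,d)$ nodes. The children of $\alpha(v)$ are its extensions by
the elements of $S(v)$. Give $\alpha(v)$ the colour, the initial bits
and the function $g_v$ recorded in its last entry. The addresses of
the neighbours of $v$ are exactly the neighbours of $\alpha(v)$. So we
obtain a finite tree network with the same pairs of adjacent colours.

Apply the same steps to both networks. If every $v$ has the same bits
as $\alpha(v)$, then $\val(v)=\val(\alpha(v))$ for every $v$, so the
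bits still agree after the next step. Hence it suffices to treat the
finite network.

That network has at most $R=4^m$ states. Among the $R+1$ states at the
boundaries of the complete sequences, two are equal. Repeating the
steps between them forever gives a fair periodic execution, which is
constant by Lemma~\ref{lem:tree}. The repeated state is therefore
fixed by every step.
\end{proof}

Now fix a run of a tame system with $n$ agents, and let $E$ be its
stabilized environment.

\begin{lemma}\label{lem:settle}
If $a$ has finite depth $d$, then all atoms reachable from $a$ in
$\Gamma_\A$, including $a$, are settled at the end of round
$N(n,d)=(d+1)(R(n,d)+1)$.
\end{lemma}

\begin{proof}
Consider the strongly connected components reachable from $a$. An edge
inside a component lies on a cycle, so by (T1) it joins partners. The
partner relation has no undirected cycle, again by (T1). It thus makes
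each component a tree. A shortest path from $a$ to a component meets
it only in its last node, and can be continued by any path of the tree
from that node. So all nodes of the tree are within distance $d$ of
that node.

The \emph{rank} of a component is the greatest number of edges between
different components on a walk starting in it. Deleting closed
subwalks turns a finite walk into a path and removes no such edge.
Hence all components reachable from $a$ have rank at most $d$.

Write $R=R(n,d)$. We show by induction on $\ell$ that the atoms in
components of rank $\ell$ are settled at the end of round
$(\ell+1)(R+1)$. Let $K$ have rank $\ell$, and let $k$ be the end of
round $\ell(R+1)$. All successors of atoms of $K$ that lie outside $K$
are settled at $k$. It suffices to prove that, after $R$ further
rounds, the owners of each atom of $K$ agree on a constant value. One
more round then puts this value into all copies, and no later message
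changes it.

\emph{Case 1: $K=\{b\}$.} If $b$ is an environment atom, its owners
all have the value $E(b)$. Otherwise Lemma~\ref{lem:trace} shows that
the value of $b$ at each owner is constant from $k$ on. Suppose that
two owners $A_i$ and $A_j$ disagree at $k$. They have the same clauses
for $b$, so they disagree on an atom in the body of one of these.
Repeat this as long as the atom reached is a head in both programs. By
acyclicity we reach, along a path present in both programs, an atom
$b'$ on which they disagree and which is not a head in both. It is not
sensed by both agents, and it cannot be sensed by one and derived by
the other. So it is an input of one of them. Then $b'$ is a successor
of $b$ in $\Gamma_\A$ and is settled at $k$, a contradiction.

\emph{Case 2: $K$ has at least two atoms.} Colour each atom by its
unique owner. Partners have different owners, and (T3) gives
$|C(v)|\le2$. By (T2), all edges between two given partners, in either
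direction, have the same value of $\varepsilon$. As $K$ is a tree,
there is a map $\sigma:K\to\{0,1\}$ such that
$\sigma(v)\oplus\sigma(z)=\varepsilon(e)$ for every edge $e:v\to z$ in
$K$. For $i\in C(v)$ put
\[
x(v,i)=\IN_i(v)\oplus\sigma(v).
\]

Given a bit $\xi_z$ for each partner $z$ of $v$, take the state of the
owner of $v$ at point $k$ and set its copy of each $z$ to
$\xi_z\oplus\sigma(z)$. Let $M_\xi$ be the resulting model, and define
$f_v(\xi)=M_\xi(v)\oplus\sigma(v)$. Suppose that $f_v(\xi)=1$ and
$f_v(\xi')=0$. By Lemma~\ref{lem:trace} there is an edge $e:v\to z$ to
a partner with $\xi_z\ne\xi'_z$ and
$M_\xi(z)=M_\xi(v)\oplus\varepsilon(e)$. Then
\[
\xi_z=M_\xi(v)\oplus\varepsilon(e)\oplus\sigma(z)=f_v(\xi)=1,
\]
so $\xi\not\le\xi'$. Thus $f_v$ is monotone, and we have a tree
network.

The successors of $v$ other than its partners are settled at $k$. By
Lemma~\ref{lem:trace}, the value of $v$ at its owner therefore equals
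$\val(v)\oplus\sigma(v)$ at every point from $k$ on. So each use of a
channel acts on the bits $x(v,i)$ as the corresponding step, and each
round is a complete sequence. By Lemma~\ref{lem:unif}, the bits are
constant after $R$ rounds, and hence so are the values at the owners.
\end{proof}

This proves the last assertion of Theorem~\ref{th:suff}. It also shows
that the run is convergent if the system is locally shallow, and
strongly convergent if it is shallow. It remains to show that, in a
locally shallow system, the limit $M$ is a stable model of $P_E$.

First, $M$ is supported. It agrees with $E$ on environment atoms. Let
$a\in\head(\IDB_i)$. By Lemma~\ref{lem:settle}, there is a point $k$
after the last environment change at which $a$ and all its successors
are settled. Every atom $b$ in the body of a clause for $a$ then has a
constant value at $A_i$ from $k$ on. This is clear if $A_i$ senses $b$
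or has $b$ as an input. If $b\in\head(\IDB_i)$, it follows from
Lemma~\ref{lem:trace}, since the inputs reachable from $b$ in $\IDB_i$
are successors of $a$. So $M$ agrees with the supported model
$M_{i,k}$ on all atoms in the definition of $a$, as required.

Second, suppose that the dependency graph of $P_E$ has an infinite
walk of positive edges. All its atoms are derived. Choose an owner
$A_i$ of the first. The walk follows edges of $\IDB_i$ until it leaves
$\head(\IDB_i)$. By acyclicity it does leave, necessarily at an input
atom of $A_i$. This gives a plain edge of $\Gamma_\A$. Repeating the
argument gives an infinite walk of plain edges. If that walk repeats a
node, it contains a plain cycle, contrary to (T2). If not, its first
atom has infinite depth. So there is no infinite positive walk, and
$M$ is stable by Lemma~\ref{lem:fages}. \qed

\section{Proof of Theorem \ref{th:exact}}\label{app:exact}

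In the interface graph of a variant, a new atom has no incoming edge
and at most one outgoing edge. Passing to a variant therefore
preserves tameness, local shallowness and shallowness. The ``if''
parts follow from Theorem~\ref{th:suff}.

For the converse we need a fact about directed graphs.

\begin{lemma}\label{lem:paths}
Let $S$ be a set of nodes of a directed graph whose depths are finite
but unbounded. Then there are pairwise disjoint paths of lengths
$1,2,3,\dots$ that start in $S$ and all of whose nodes have outgoing
edges in the graph.
\end{lemma}

\begin{proof}
Let $b$ have finite depth $D$, and let $b\to v$. A path from $v$ that
avoids $b$ has length less than $D$. One that passes through $b$ has
at most $D$ edges before $b$ and at most $D$ after it. So $v$ has
finite depth. Hence every node reachable from $S$ has finite depth.

Suppose that paths of lengths $1,\dots,L-1$ have been chosen, and let
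$D\ge0$ bound the depths of their nodes. Take a path of length $L+D+1$
starting in $S$. Its first $L+1$ nodes have depth greater than $D$, so
they form a suitable next path.
\end{proof}

\paragraph{Construction of variants.}
Let $\A$ be unreplicated. Give each agent $A_i$ a new fact
$t_i\leftarrow$ and, for each $b\in\HIN_i$, a new atom $\bar b_i$ with
the clause $\bar b_i\leftarrow\neg b$. For an edge $e:a\to b$ with $a$
owned by $A_i$, let $L_e$ be the literal $b$, $\neg b$ or
$\neg\bar b_i$, according as $e$ is plain, odd or even. Replace the
definition of each old derived atom $a$ of $A_i$ by
\[
a\leftarrow\neg t_i\qquad\text{and}\qquad
a\leftarrow L_e,\neg t_i\quad\text{for all edges $e$ leaving $a$}.
\]
These clauses never apply, but they reproduce the edges of
$\Gamma_\A$. We still have a variant after adding any \emph{live}
clauses for $a$ whose bodies consist of literals $L_e$ with $e$
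leaving $a$. In the model $M$ of $A_i$, and in any stable model $M$ of
the superagent, $L_e$ has the value $M(b)\oplus\varepsilon(e)$.

The runs below have no environment changes. A copy of a derived atom
is written by only one channel. So channels that write none of the
copies under discussion can be inserted infinitely often without
effect on them, and we do this tacitly.

Let $a_0,a_1,\dots$ be a path or cycle of derived atoms, with edges
$e_k:a_k\to a_{k+1}$. To \emph{activate} it is to add the live clauses
$a_k\leftarrow L_{e_k}$. For a path, or a cycle with an even number of
odd edges, choose bits $\sigma_k$ with
$\sigma_k\oplus\sigma_{k+1}=\varepsilon(e_k)$. The bit $\sigma_0$ may
be chosen freely. Let $x_k$ be the sum modulo $2$ of $\sigma_k$ and
the copy of $a_k$ held by the owner of $a_{k-1}$. Let $\gamma_k$ be
the channel that writes this copy. Wherever both bits are defined,
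\begin{equation}\label{eq:shift}
\text{a use of $\gamma_k$ sets $x_k$ to $x_{k+1}$.}
\end{equation}
The channels $\gamma_k$ need not be distinct, but consecutive ones
are, since their senders differ.

Cases 1--4 below cover the failure of tameness, and Cases 5 and 6 the
failure of local shallowness. In each we find a variant that is not
weakly stabilizing. Case 7 gives a variant that is not stabilizing in
the one remaining situation.

\paragraph{Case 1: a cycle has an odd number of odd edges.}
Activate it. A stable model $M$ of the superagent would satisfy
$M(a_k)=M(a_{k+1})\oplus\varepsilon(e_k)$ all around the cycle. This
is impossible, so there is no stable model.

\paragraph{Case 2: a cycle has only plain edges.}
Activate it, and make all copies of its atoms initially true. They
remain true forever. But these atoms are false in every stable model
of the superagent, since their live clauses form a positive loop.

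\paragraph{Case 3: a cycle of length $m\ge3$ has an even number of odd
edges.}
Activate it and read indices modulo $m$. Put a mark at $k$ if
$x_k\ne x_{k+1}$. Start with exactly one $x_k$ equal to $1$, so that
there are two marks. By \eqref{eq:shift}, only marked bits can change.
If $k$ is marked and $k-1$ is not, a use of $\gamma_k$ flips $x_k$ and
moves the mark to $k-1$.

If the marks are at $k$ and $k-1$, use $\gamma_{k-1}$. The mark at $k$
stays, because $\gamma_k\ne\gamma_{k-1}$. The other moves to $k-2$,
which differs from $k$ because $m\ge3$. If the marks are not adjacent,
use the channel of either one. Then one or both marks move by one
place, and they do not meet.

Continue forever. Some mark moves infinitely often, always in the same
direction, and so passes every position infinitely often. Thus every
$\gamma_k$ is used and every $x_k$ changes infinitely often. This is a
run that does not converge.

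\paragraph{Case 4: (T1) and (T2) hold, but (T3) fails.}
As $\A$ is unreplicated, some atom $b$ has partners $a_1,a_2,a_3$ with
three different owners. Choose edges $e_k:b\to a_k$ and
$e'_k:a_k\to b$. By (T2), $\varepsilon(e_k)=\varepsilon(e'_k)$. Add
the live clauses $a_k\leftarrow L_{e'_k}$, and
$b\leftarrow L_{e_j},L_{e_k}$ for $j<k$. Let $x_k$ now be the value of
$L_{e_k}$ at the owner of $b$, and let $y_k$ be the copy of $b$ at the
owner of $a_k$. These six bits obey the rules of
Example~\ref{ex:maj}, which gives a run that does not converge.

\paragraph{Case 5: there is an infinite path.}
Activate it, and fix an order of transitions that uses each channel
infinitely often. By \eqref{eq:shift}, at point $p$ the bit $x_k$
holds the initial value of some $x_{\varphi(k,p)}$, where $\varphi$
depends only on this order. Induction on $r$ shows that
$\varphi(k,p)\ge k+r$ from the end of round $r$ on. So $\varphi(1,p)$
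takes infinitely many values. Give the bits with these indices the
initial values $0$ and $1$ alternately. Then $x_1$ does not converge.

\paragraph{Case 6: there is no infinite path, but some atom has
infinite depth.}
Call a path \emph{extensible} if it is an initial part of arbitrarily
long paths. Some path of length zero is extensible. As there is no
infinite path, some extensible path $Q$ has no extensible continuation
by one edge. Let $z$ be its last atom, and let $S$ be the set of
successors of $z$ outside $Q$. In the graph obtained by deleting the
atoms of $Q$, the depths of the atoms of $S$ are finite but unbounded.
Apply Lemma~\ref{lem:paths} in that graph and activate the resulting
paths.

For each of them, say $a_0,\dots,a_m$, choose an edge $e:z\to a_0$ and
add the live clause $z\leftarrow L_e$. Take
$\sigma_0=\varepsilon(e)$. Make $a_m$ a fact if $\sigma_m=1$, and give
it no live clause otherwise. In every stable model of the superagent,
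each $a_k$ has the value $\sigma_k$. Hence all these literals $L_e$
are false there, and so is $z$.

Define $x_0$ using the copy of $a_0$ at the owner of $z$. It equals
the value of $L_e$ at that agent. Start with $x_0=\dots=x_m=1$ on
every path. By \eqref{eq:shift}, after $p$ transitions we still have
$x_k=1$ for $k\le m-p$. The lengths $m$ are unbounded, so at every
point some path has $x_0=1$. Thus $z$ is always true at its owner, and
no run converges to a stable model.

\paragraph{Case 7: all depths are finite, but they are unbounded.}
Apply Lemma~\ref{lem:paths} to the set of all atoms. Activate the
paths, choosing $\sigma_0=0$ on each. Define their last atoms and the
initial bits $x_1,\dots,x_m$ as in Case 6. At every point some path
has $x_1=1$. The corresponding copy of $a_1$ then differs from
$\sigma_1$, which is the value of $a_1$ in every stable model. So no
run converges strongly to a stable model. \qed

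\section{Proof of Theorem \ref{th:delay}}\label{app:delay}

The hypotheses pass to variants, so for sufficiency we need only treat
$\A$. Follow the induction on rank in Lemma~\ref{lem:settle}. All
components are single atoms. Suppose that those of smaller rank are
settled at a point $k$ after the last environment change. By Case 1 of
that lemma, the owners of each atom of the current rank agree on a
constant value from $k$ on. From some later point on, no message is
corrupted and all messages were prepared after $k$. Once every channel
has been used again, all atoms of the current rank are settled.

So the atoms reachable from an atom of depth $d$ are settled after
$d+1$ such waiting periods, whose lengths depend only on the run. This
gives convergence, and strong convergence if $\A$ is shallow. The
proof in Appendix~\ref{app:suff} that the limit is stable applies
unchanged.

For the converse, every run is an unreliable run. By
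Theorem~\ref{th:exact}, $\A$ is tame and locally shallow
(respectively, shallow). Suppose that $\Gamma_\A$ has a cycle. It has
length two and an even number of odd edges. Activate it as in
Appendix~\ref{app:exact}, and start with $x_0\ne x_1$. Prepare the
messages on $\gamma_0$ and $\gamma_1$ at the same point, and deliver
them one after the other. This exchanges $x_0$ and $x_1$. Repeating
the exchange gives an unreliable run that does not converge. \qed

\section{Proof of Theorem \ref{th:res}}\label{app:res}

Fix a run with stabilized environment $E$. We claim that, from the end
of round $k$ on, each literal of $\Phi_k$ is true at every agent $A_i$
that has its atom in $\HB_i$. This is trivial for $k=0$. Assume it for
$k$, and take a literal of $\Phi_{k+1}$. An owner of its atom either
senses the atom, or has its whole definition and a supported model. In
both cases the literal is true at that owner from the end of round $k$
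on. Round $k+1$ brings this value to all copies, which proves the
claim.

Given an atom $a$, choose $k$ as in the first hypothesis. Let $U$ be
the set of atoms of $\A[E,k,a]$. Let $Q$ be the program of its
superagent together with the facts $b\in U$ such that
$b\in\Phi_{k+1}$.

From the end of round $k+1$ on, atoms decided by $\Phi_{k+1}$ have
their decided values, and clauses refuted by $\Phi_k$ have false
bodies. So $M_{i,p}\cap U$ is a supported model, and hence the model,
of the $i$th residual agent in the corresponding state. The rest of
the run, restricted to $U$, is therefore a run of $\A[E,k,a]$ from a
suitable initial state. By Theorem~\ref{th:suff}, it converges to a
stable model of $Q$. As $a$ was arbitrary, the original run has a
limit $M$. Moreover $M\cap U$ is a stable model of $Q$ for each choice
of $a$.

Let $M^*$ be the least model of $(P_E)^M$. Since $M$ satisfies every
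$\Phi_k$, induction on $k$ shows that the positive literals of
$\Phi_k$ lie in $M^*$. If $a\in M$, then $a$ is derivable from
$Q^{M\cap U}$, with $Q$ and $U$ chosen for $a$. Every clause of that
reduct is a clause of $(P_E)^M$ or a fact in $M^*$. Hence
$M\subseteq M^*$.

Conversely, suppose that a clause of $P_E$ with head $a$ has a body
true in $M$, and choose $k$ and $Q$ for $a$. The clause is not refuted
by $\Phi_k$. So either $a\in\Phi_{k+1}$, or $a$ is undecided and the
clause belongs to $Q$. In both cases $a\in M$. Thus $M$ is a model of
$(P_E)^M$, and $M^*\subseteq M$. This proves the first assertion.

The second hypothesis implies the first, because restriction preserves
tameness and does not increase depth. Applying Theorem~\ref{th:suff}
in the same way to the whole of $\A[E,k]$ gives strong convergence.
\qed

\end{document}
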